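# Local Steps Let One Shared Network Generalize in Heterogeneous Federated Learning: A Sharp Communication Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) alternates local steps with model averaging, and the averaged network often generalizes better than one trained with global updates. Bao, Crawshaw and Liu (2024) studied this effect for a convolutional neural network (CNN) on clients with confounding features. In their hard regime, the positive result concerns separate local models that are never averaged. Their result for an averaged model requires negligible confounding, and they left the analysis of Local SGD open. We prove the separation for one shared model in the hard regime. With inverse polylogarithmic step sizes, Local SGD attains test error $\exp(-d^{0.02})$ on every client in dimension $d$. Global updates leave some client with error at least $1/2-o(1)$ for superpolynomial time, under every choice of minibatches, sample weights and stopping time. We also find the required number of communication rounds, including its leading constant. For the parameters used in the proofs of Bao et al., with $K$ features and long local phases, the worst-client error falls from nearly one to nearly zero at round $(0.48+o(1))K\log d$.

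## 1. Introduction

Local SGD, also called FedAvg, lets each client take many gradient steps before a server averages the models (McMahan et al., 2017). Besides saving communication, local steps can improve test accuracy (Lin et al., 2018). Gu et al. (2023) explained this for homogeneous data.

For heterogeneous data, Bao et al. (2024) introduced a model in which the feature that predicts the label on one client appears with the opposite sign on others. In their hard regime, the two signals nearly cancel in the averaged gradient. Their main result (Theorems 1 and 2) states that gradient descent (GD) with global updates then generalizes badly, whereas each client generalizes well by training alone.

That result compares one shared network with $N$ personalized networks, so it does not distinguish the benefit of local steps from the benefit of personalization. Their Theorem 4 does treat an averaged model, but only when the opposing signal is polynomially small. There the cancellation disappears, and GD is only shown to be slow. This leaves the following question: *On data where global updates fail, does the shared model of Local SGD generalize, and after how many rounds?*

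We answer it with the same data model, architecture and initialization.

- **Local SGD generalizes with one shared model.** Under periodic averaging and arbitrary local minibatches, the server model reaches zero training error and test error $\exp(-d^{0.02})$ on all clients (Theorem 2).
- **Tuning cannot rescue global updates.** Every method that applies small, nonnegatively weighted gradient steps to a single model fails on some client for superpolynomial time (Theorem 1). This covers GD, Parallel SGD, adaptive reweighting, and passing one model from client to client.
- **The communication cost has a sharp threshold.** We determine the number of rounds to first order as a function of the number of local steps (Theorems 2 and 3). In particular, one-shot averaging fails for the parameters used in the proofs of Bao et al.

## 2. Related Work

**Optimization in Federated Learning.** Woodworth et al. (2020a) showed that Local SGD can converge more slowly than minibatch SGD on heterogeneous convex problems. Benefits of local steps are known for logistic regression (Crawshaw et al., 2025) and under bounded second-order heterogeneity (Patel et al., 2026). These results concern the optimization error. Zhu et al. (2024) related Local GD on linear classifiers to a parallel projection method. Our contraction argument has a similar geometric interpretation, but treats a nonlinear network and finite local phases.

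**Generalization in Deep Learning.** Collins et al. (2022) proved that FedAvg recovers a shared linear representation that distributed GD can miss. They use population gradients, and prediction requires fine-tuning on each client. Zhai et al. (2022) studied limitations of generalized reweighting, which is essentially the class of methods in our Theorem 1. Conservation laws are a standard tool for studying implicit bias (Du et al., 2018; Kunin et al., 2020). The reciprocal coordinates in which we write ours also arise for diagonal networks of depth three (Woodworth et al., 2020b).

**Feature Learning.** We use the idea of a winning neuron from Allen-Zhu & Li (2023), the cubic CNN and an anti-concentration bound from Jelassi & Li (2022), and the signal-noise decomposition of Cao et al. (2022). In distributed learning, Huang et al. (2024) compared FedAvg with isolated training, Jhunjhunwala et al. (2025) studied initialization, and Li et al. (2026) studied communication graphs and periodic local updates. Their data models have no opposing feature signals, and they do not show local steps succeeding where global updates fail. The closest work is Bao et al. (2024), from which we take the model and the question.

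## 3. Problem Setup

### 3.1. Notations

Let $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. All statements are for sufficiently large $d$. The symbols $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide powers of $\log d$. All asymptotic estimates are uniform over clients, steps and rounds. A superscript $+$ denotes the value after one step.

### 3.2. Heterogeneous data distribution

Let $\boldsymbol v_1^*,\dots,\boldsymbol v_K^*\in\mathbb R^d$ be orthonormal, and let $\mathbf H=\mathbf I_d-\sum_k\boldsymbol v_k^*\boldsymbol v_k^{*\top}$. The first $K_0$ features are called *confounding* and the others *normal*. There are $N$ clients, with $N/K$ of each type $k\in[K]$.

**Definition 3.1** (Bao et al., 2024)**.** A sample $(\mathbf x,y)\sim\mathcal D_k$ has a uniform label $y\in\{\pm1\}$ and the following $K_0+2$ patches.

- *Feature patch:* $\alpha y\boldsymbol v_k^*$.
- *Feature noise patches:* $-\rho y\boldsymbol v_1^*,\dots,-\rho y\boldsymbol v_{K_0}^*$ if $k\le K_0$, and $K_0$ copies of $-\beta y\boldsymbol v_k^*$ otherwise.
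- *Pure noise patch:* $\boldsymbol\xi\sim\mathcal N(0,\sigma_\xi^2\mathbf H)$, independent of $y$.

Each client draws $n$ independent samples from the distribution of its type. We index all $M=Nn$ samples by $j$ and write $k(j)$ for the type of sample $j$.

### 3.3. Learner model and algorithms

The network and its test error on type $k$ are
$$F(\boldsymbol W,\mathbf x)=\sum_{r\in[m]}\sum_{p}\langle\boldsymbol w_r,\mathbf x_p\rangle^3,\qquad \operatorname{err}_k(\boldsymbol W)=\mathbb P_{\mathcal D_k}\{yF(\boldsymbol W,\mathbf x)<0\}.$$
The initial weights $\boldsymbol w_r^{(0)}$ are independent $\mathcal N(0,\sigma_0^2\mathbf I_d)$ vectors. Sample $j$ has margin $f_j=y_jF(\boldsymbol W,\mathbf x_j)$ and loss $\mathcal L_j=\log(1+e^{-f_j})$.

**Global updates.** We allow any sequence of the form
$$\boldsymbol W^{(t+1)}=\boldsymbol W^{(t)}-\sum_{j\in[M]}\eta_{t,j}\nabla\mathcal L_j(\boldsymbol W^{(t)}),\qquad \eta_{t,j}\ge0,\qquad \eta_t:=\sum_j\eta_{t,j}. \tag{1}$$
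The weights $\eta_{t,j}$ may depend arbitrarily on the data, the initialization and the features. GD is the case $\eta_{t,j}=\eta/M$.

**Local SGD.** Set $\bar{\boldsymbol W}^{(0)}=\boldsymbol W^{(0)}$. In round $R$, each client starts from $\bar{\boldsymbol W}^{(R-1)}$ and runs a *local phase* of $I$ steps
$$\boldsymbol W^+=\boldsymbol W-\frac{\eta}{|\mathcal B|}\sum_{j\in\mathcal B}\nabla\mathcal L_j(\boldsymbol W).$$
At each step, $\mathcal B$ is any nonempty subset of that client's samples. The shared model $\bar{\boldsymbol W}^{(R)}$ is the average of the $N$ results. We write $\tau=\eta I$.

For any model, define
$$\Gamma_{r,k}=\langle\boldsymbol w_r,\boldsymbol v_k^*\rangle,\qquad \Xi_{r,j}=\langle\boldsymbol w_r,y_j\boldsymbol\xi_j\rangle,\qquad S_k=\sum_r\Gamma_{r,k}^3 .$$
Put $b=\rho^3$ and $\delta=\alpha^3-K_0\rho^3$. On type $k$, the feature and feature noise patches contribute the margin
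$$\mu_k=b\sum_{l\le K_0}(S_k-S_l)+\delta S_k\quad(k\le K_0),\qquad \mu_k=(\alpha^3-K_0\beta^3)S_k\quad(k>K_0). \tag{2}$$

## 4. Main Results

**Parameter 1.** Let $\alpha=\Theta(1)$, $0<\beta^3\le\alpha^3/(2K_0)$, $\sigma_\xi=\Theta(d^{-0.51})$ and $\sigma_0=\Theta(d^{-0.52})$. Let $K_0\ge\log^\varrho d$ for a constant $\varrho>1/2$. Let $N,n,m$ be polylogarithmic, with $m\ge\log d$. Assume
$$\delta=\widetilde\Theta(d^{-\kappa})\quad\text{for a constant }\kappa>0.03 .$$
Fix any polylogarithmic integer $Q\ge\max\{m,M,\log^2d\}$.

These are the scales of Parameter 1 in Bao et al. (2024). They write $\delta=1/\mathsf{poly}(d)$ and substitute $\delta=\Theta(K/d)$ in their proofs, which is the case $\kappa=1$.

### 4.1. Global updates fail on some client

**Theorem 1.** *Assume Parameter 1 and $m\ge20(M+\log d)$. With probability $1-\widetilde O(d^{-0.01})$, the following holds simultaneously for every run of (1) with $\eta_t\le Q^{-18}$ and every $T$ with $\sum_{t<T}\eta_t\le\exp(\frac12\log^2d)$:*
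$$\max_{k\le K_0}\operatorname{err}_k(\boldsymbol W^{(T)})\ge\frac12-\widetilde O\big(d^{-(\kappa-0.03)/3}\big).$$

**Remark 4.1.** Theorem 1 of Bao et al. asserts failure on *every* confounding client, for plain GD at its final iterate. Such a conclusion cannot hold for the class (1), since a run may train on just one client. We do not use their theorem because we could not verify one step. Their Lemma B.3 matches memorization times up to an additive $O(\log d)$, whereas the preceding estimates give only their order. Our proof does not require samples to be memorized simultaneously.

### 4.2. The shared model of Local SGD generalizes on all clients

**Theorem 2.** *Assume Parameter 1 with $\kappa<1.56$. Let $\eta\le Q^{-18}$ and $\eta I=\widetilde\Theta(d^\theta)$ for a constant $\theta>0.52$. Define*
$$\kappa_\theta=\min\{\theta-0.52,\ 0.52\}.$$
*Fix $\epsilon>0$. With probability $1-d^{-\Omega(1)}$, the following hold for all choices of minibatches and every round $R\ge1$ with*
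$$(\kappa-\kappa_\theta+\epsilon)K\log d\le R\le Q^2 .$$

- *(Zero training error.) For all $j\in[M]$, $\;y_jF(\bar{\boldsymbol W}^{(R)},\mathbf x_j)>0$.*
- *(Small test error on all clients.) For all $k\in[K]$, $\;\operatorname{err}_k(\bar{\boldsymbol W}^{(R)})\le\exp(-d^{0.02})$.*

The range of rounds is nonempty because $Q^2\ge K\log^2d$. For $0.03<\kappa<1.56$ and $m\ge20(M+\log d)$, the two theorems apply to the same data, initialization and step size. In both, a single network is evaluated on all clients.

**Remark 4.2.** By (2), the confounding margins sum to $\delta\sum_{k\le K_0}S_k$. A shared model must therefore learn all confounding features *and* make their strengths almost equal. Global updates fail at the first task, because learning one feature erases the others. Local SGD completes the first task in one round and uses later rounds for the second.

## 5. Analysis of Global Updates

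Let $\ell(z)=1/(1+e^z)$. We call $c_j^{(t)}=3\eta_{t,j}\ell(f_j^{(t)})$ the *impulse* of sample $j$ at step $t$. Put
$$s=\sigma_\xi\sqrt d=\Theta(d^{-0.01}),\qquad \bar\sigma=\sigma_0\sqrt{2\log d}.$$
The next two lemmas hold in the setting of Theorem 1 and are proved in Appendix B.

A sample that keeps supplying impulse is eventually memorized, which limits its total impulse. The difficulty is that memorizing one sample disturbs a neuron's correlations with all the others. We show that each sample can disturb at most one neuron in this way.

**Lemma 5.1** (Each sample has a limited total impulse)**.** *For every $j$, $\;\sum_{t<T}c_j^{(t)}\le 2/(\sigma_0\|\boldsymbol\xi_j\|^3)=O(d^{0.55})$.*

The sum $\sum_{k\le K_0}1/\max_r\Gamma_{r,k}$ is almost conserved: it can decrease by at most $\delta$ per unit of impulse. It starts at $\widetilde\Theta(d^{0.52})$, so Lemma 5.1 keeps it large when $\kappa>0.03$.

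**Lemma 5.2** (Some feature is always unlearned)**.** *At every time $t\le T$, some $k\le K_0$ satisfies $\max_r\Gamma^{(t)}_{r,k}\le2\bar\sigma$.*

## 6. Analysis of Local SGD

Averaging is not subject to this conservation law. An average of positive numbers is large as soon as one of them is large, however small the others are.

In this section we assume Parameter 1, with $\eta$ and $I$ as in Theorem 2. Fix a constant $\nu\in(0,0.01]$ and put $\iota=d^{-1.56+4\nu}$. The lemmas hold with probability $1-\widetilde O(d^{-\nu})$ and are proved in Appendix C.

Let $r_k=\arg\max_r\Gamma^{(0)}_{r,k}$. We call $\Gamma_{r_k,k}$ the *leading weight* of feature $k$, and call the other $\Gamma_{r,k}$ *secondary*. Let $\gamma_k^{(R)}$ be the leading weight in $\bar{\boldsymbol W}^{(R)}$.

**Lemma 6.1** (Features are learned and noise is not)**.** *At all local and shared iterates of the first $Q^2$ rounds:*

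1. *the leading weights lie in $(0,Q]$;*
2. *the secondary weights have magnitude at most $4\sigma_0d^\nu\log d$;*
3. *$|\Xi_{r,j}|\le\sigma_0s\log d$ and $\|\mathbf H\boldsymbol w_r\|\le3\sigma_0\sqrt d$.*

*Moreover, $\gamma_k^{(R)}\ge1/K$ for all $k$ and $1\le R\le Q^2$.*

It remains to track the imbalance. For confounding features $k,k'$ with $\gamma_k^{(0)}>\gamma_{k'}^{(0)}$, write $\Delta_R=\gamma_k^{(R)}-\gamma_{k'}^{(R)}$. Let $D_R$ be the maximum of $|\Delta_R|$ over such pairs, and let $\bar\gamma_R=K_0^{-1}\sum_{k\le K_0}\gamma_k^{(R)}$.

**Lemma 6.2** (Imbalance after one round)**.** *For every pair, $\;\widetilde\Omega(d^{-\kappa_\theta-\nu})\le\Delta_1\le\widetilde O(d^{-\kappa_\theta})$.*

In a later round, each client forgets the initial imbalance in its own feature. Clients of a given type have total weight $1/K$, which determines the contraction rate.

**Lemma 6.3** (Averaging balances the features)**.** *Suppose $1\le R<Q^2$ and $D_R\le d^{-\kappa_\theta/2}$. For every pair,*
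$$\Delta_{R+1}=\Big(1-\frac{1+o(1)+\psi_R}{K}\Big)\Delta_R+\widetilde O(\iota),\qquad 0\le\psi_R=O\big(\min\{1,\bar\gamma_R^{-3}\log d\}\big). \tag{3}$$
*In addition,*
$$\bar\gamma_{R+1}-\bar\gamma_R\ge\Omega\Big(\frac{\log^2d}{K(\bar\gamma_R+\log^{1/3}d)^5}\Big). \tag{4}$$

The growth in (4) makes $\psi_R$ vanish after $o(K\log d)$ rounds. This yields the exact leading constant.

## 7. The Thresholds for Local Steps and Rounds Are Sharp

**Theorem 3.** *Assume Parameter 1, $\eta\le Q^{-18}$ and $\eta I=\widetilde\Theta(d^\theta)$. Fix $\epsilon>0$. With probability $1-d^{-\Omega(1)}$, the following hold for all choices of minibatches.*

- *(a) (Too few local steps.) If $\theta<0.52$, then $\max_k\operatorname{err}_k(\bar{\boldsymbol W}^{(R)})\ge\frac12-o(1)$ for all $R\le Q^2$.*
- *(b) (Too few rounds.) If $\theta>0.52$, $\kappa<1.56$ and $1\le R\le(\kappa-\kappa_\theta-\epsilon)K\log d$, then*
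$$\max_k\operatorname{err}_k(\bar{\boldsymbol W}^{(R)})\ge1-\exp(-d^{0.02}).$$
- *(c) (Too small a residual signal.) If $\theta>0.52$ and $\kappa>1.59$, then $\max_k\operatorname{err}_k(\bar{\boldsymbol W}^{(R)})\ge\frac12-o(1)$ for all $R\le Q^2$.*

Thus, in the setting of Theorem 2, one-shot averaging succeeds when $\kappa<\kappa_\theta$. When $\kappa>\kappa_\theta$, the necessary and sufficient number of rounds is
$$(\kappa-\kappa_\theta+o(1))K\log d .$$
For $\kappa=1$, this is $(1.52-\theta+o(1))K\log d$ when $0.52<\theta\le1.04$, and $(0.48+o(1))K\log d$ for every larger $\theta$. Part (c) shows that some upper bound on $\kappa$ is needed in Theorem 2.

## 8. Discussion

In the model of Bao et al., local steps combined with averaging produce a shared network that generalizes where global updates fail. Personalization is unnecessary.

Our step sizes are inverse polylogarithmic, whereas Bao et al. state their results for $\eta\le\widetilde O(1)$. We have not optimized the exponent $18$. The balancing argument uses the model's equal feature strengths and equal numbers of clients per type. We do not treat $1.56\le\kappa\le1.59$, nor Local SGD beyond polylogarithmically many rounds.

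## References

Allen-Zhu, Z. and Li, Y. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. *ICLR*, 2023.

Bao, Y., Crawshaw, M., and Liu, M. Provable benefits of local steps in heterogeneous federated learning for neural networks: A feature learning perspective. *ICML*, 2024.

Cao, Y., Chen, Z., Belkin, M., and Gu, Q. Benign overfitting in two-layer convolutional neural networks. *NeurIPS*, 2022.

Collins, L., Hassani, H., Mokhtari, A., and Shakkottai, S. FedAvg with fine tuning: Local updates lead to representation learning. arXiv:2205.13692, 2022.

Crawshaw, M., Woodworth, B., and Liu, M. Local steps speed up Local GD for heterogeneous distributed logistic regression. *ICLR*, 2025.

Du, S. S., Hu, W., and Lee, J. D. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.

Gu, X., Lyu, K., Huang, L., and Arora, S. Why (and when) does Local SGD generalize better than SGD? *ICLR*, 2023.

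Huang, W., Shi, Y., Cai, Z., and Suzuki, T. Understanding convergence and generalization in federated learning through feature learning theory. *ICLR*, 2024.

Jelassi, S. and Li, Y. Towards understanding how momentum improves generalization in deep learning. *ICML*, 2022.

Jhunjhunwala, D., Sharma, P., Xu, Z., and Joshi, G. Initialization matters: Unraveling the impact of pre-training on federated learning. arXiv:2502.08024, 2025.

Kunin, D., Sagastuy-Brena, J., Ganguli, S., Yamins, D. L. K., and Tanaka, H. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. arXiv:2012.04728, 2020.

Li, G., Ding, M., Tao, Y., Fu, S., Chen, Y., and Wang, D. How communication shapes convergence and generalization in decentralized training: A feature learning perspective. arXiv:2612.37375, 2026.

Lin, T., Stich, S. U., Patel, K. K., and Jaggi, M. Don't use large mini-batches, use Local SGD. arXiv:1808.07217, 2018.

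McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Patel, K. K., Islamov, R., Stich, S. U., Lucchi, A., Gorbunov, E., and Wang, L. What's in a smoothness constant? Tighter rates for Local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.

Woodworth, B., Patel, K. K., and Srebro, N. Minibatch vs Local SGD for heterogeneous distributed learning. arXiv:2006.04735, 2020a.

Woodworth, B., Gunasekar, S., Lee, J. D., Moroshko, E., Savarese, P., Golan, I., Soudry, D., and Srebro, N. Kernel and rich regimes in overparametrized models. *COLT*, 2020b.

Zhai, R., Dan, C., Kolter, Z., and Ravikumar, P. Understanding why generalized reweighting does not improve over ERM. arXiv:2201.12293, 2022.

Zhu, H., Vardhan, H., and Mazumdar, A. Effectiveness of distributed gradient descent with local steps for overparameterized models. arXiv:2412.07971, 2024.

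## A. Preliminaries

### A.1. Update rules

Write (2) as $\mu=AS$. The symmetric matrix $A$ has the block $\alpha^3\mathbf I-b\mathbf 1\mathbf 1^\top$ on confounding features and the block $(\alpha^3-K_0\beta^3)\mathbf I$ on normal features. All its diagonal entries lie in $[\alpha^3/2,\alpha^3]$. For $k\le K_0$ we have $A_{kk}=(K_0-1)b+\delta$. Also $b\ge\alpha^3/(2Q)$.

The training margins are $f_j=\mu_{k(j)}+\sum_r\Xi_{r,j}^3$. Differentiating shows that a global or local step with impulses $c_j$ acts by
$$\Gamma_{r,k}^+=\Gamma_{r,k}+e_k\Gamma_{r,k}^2,\qquad e_k=\sum_jA_{k,k(j)}c_j, \tag{A.1}$$
$$\mathbf H\boldsymbol w_r^+=\mathbf H\boldsymbol w_r+\sum_jc_j\Xi_{r,j}^2\,y_j\boldsymbol\xi_j. \tag{A.2}$$

### A.2. Random initialization

**Lemma A.1.** *Fix $\nu\in(0,0.01]$. With probability $1-\widetilde O(d^{-\nu})$:*

1. *$s^2/2\le\|\boldsymbol\xi_j\|^2\le2s^2$, and $|\langle\boldsymbol\xi_j,\boldsymbol\xi_{j'}\rangle|=\widetilde O(s^2d^{-1/2})$ for $j\ne j'$.*
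2. *The numbers $\Gamma^{(0)}_{r,k}$ have magnitude at most $\bar\sigma$ and differ pairwise by at least $\sigma_0d^{-\nu}$. For each $k$, one exceeds $\sigma_0$ and one is below $-\sigma_0$.*
3. *For each $j$, the numbers $\Xi^{(0)}_{r,j}/(\sigma_0\|\boldsymbol\xi_j\|)$ have magnitude at most $\sqrt{2\log d}$ and differ pairwise by at least $d^{-\nu}$. If $m\ge20(M+\log d)$, more than $M$ of them exceed $1$.*
4. *$\|\boldsymbol w_r^{(0)}\|\le2\sigma_0\sqrt d$. Some unit vector $\boldsymbol u$, orthogonal to all features and training noises, satisfies $\sum_r\langle\boldsymbol w_r^{(0)},\boldsymbol u\rangle^3\ge(\sigma_0\sqrt d)^3/2$.*

*Proof.* Part 1 and the upper bounds follow from Gaussian and chi-squared tails, with a union bound over polylogarithmically many quantities.

Two independent standard Gaussians are within $d^{-\nu}$ of each other with probability at most $d^{-\nu}$. A standard Gaussian exceeds $1$ with probability greater than $0.15$, and $0.85^m\le d^{-0.16}$. Under the width condition, the count in part 3 is binomial with mean at least $3(M+\log d)$. By Chernoff's bound, it is at most $M$ with probability at most $d^{-2/3}$.

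For part 4, project $\boldsymbol w_1^{(0)}$ onto the orthogonal complement of the features and training noises, and let $\boldsymbol u$ be its direction. Then $\langle\boldsymbol w_1^{(0)},\boldsymbol u\rangle=(1+o(1))\sigma_0\sqrt d$ with the required probability. The other inner products are $\mathcal N(0,\sigma_0^2)$ variables, and are at most $\bar\sigma$ in magnitude. □

All remaining arguments about training are deterministic on this event. In particular, they hold for all choices of weights and minibatches at once.

### A.3. Test error

A test sample of type $k$ has margin $\mu_k+Z$, where $Z=\sum_r\langle\boldsymbol w_r,y\boldsymbol\xi\rangle^3$.

**Lemma A.2.** *Every iterate of either algorithm satisfies*
$$\max_{k\le K_0}\operatorname{err}_k\ge\frac12-\frac{2(\delta\min_{k\le K_0}S_k)_+^{1/3}}{\sigma_0s}. \tag{A.3}$$
*If $\kappa<1.56$ and $\|\mathbf H\boldsymbol w_r\|\le3\sigma_0\sqrt d$ for all $r$, then*
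$$\mathbb P\{|Z|\ge\delta/(3K^3)\}\le\exp(-d^{0.02}). \tag{A.4}$$

*Proof.* The first part uses the anti-concentration bound of Jelassi & Li (2022, Lemma K.12), for which we include an argument. Neither gradient steps nor averaging change $\langle\boldsymbol w_r,\boldsymbol u\rangle$. Condition on the component of $y\boldsymbol\xi$ orthogonal to $\boldsymbol u$. Then $Z$ is a cubic polynomial in a standard Gaussian, with leading coefficient $\lambda\ge(\sigma_0s)^3/2$.

If $|Z|\le z$, this Gaussian is within $(z/\lambda)^{1/3}$ of the real part of one of the three roots. Hence $\mathbb P\{|Z|\le z\}\le3(z/\lambda)^{1/3}$. The law of $Z$ is symmetric, and (2) gives $\mu_k\le\delta S_k$ for the confounding type with the smallest $S_k$. This proves (A.3).

For (A.4), each $\langle\boldsymbol w_r,y\boldsymbol\xi\rangle$ is Gaussian with variance at most $9\sigma_0^2s^2$. Therefore
$$\mathbb P\{|Z|\ge z\}\le2m\exp\Big(-\frac{(z/m)^{2/3}}{18\sigma_0^2s^2}\Big).$$
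At $z=\delta/(3K^3)$, the exponent has magnitude $\widetilde\Omega(d^{1.06-2\kappa/3})$, and $1.06-2\kappa/3>0.02$. □

## B. Global Updates

### B.1. Induction hypothesis

Take $\nu=0.01$ in Lemma A.1. Define the nondecreasing quantities
$$V_j(t)=\|\boldsymbol\xi_j\|^2\sum_{t'<t}c_j^{(t')},\qquad P_{r,j}^{(t)}=\|\boldsymbol\xi_j\|^2\sum_{t'<t}c_j^{(t')}\big(\Xi_{r,j}^{(t')}\big)^2 .$$
Each increment of $V_j$ is at most $Q^{-18}$. By (A.2),
$$\big|\Xi_{r,j}-\Xi_{r,j}^{(0)}-P_{r,j}\big|\le\widetilde O(d^{-1/2})\max_{j'}P_{r,j'}. \tag{B.1}$$

**Induction hypothesis B.1.** *For all $r$, $j$ and $k\le K_0$, we have $|\Gamma_{r,k}|\le Q^4$ and $P_{r,j}\le Q^6$.*

This holds initially. Suppose it holds before time $T'\le T$. One step changes each quantity by at most $1$, so it holds at $T'$ with doubled bounds. We prove Lemmas 5.1 and 5.2 up to time $T'$, and then recover the original bounds at $T'$.

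### B.2. Proof of Lemma 5.1

Say that neuron $r$ is *captured* at the first time $t_r$ when $\max_jP_{r,j}\ge d^{-0.1}$. Choose a maximizing sample as its *captor*. Before capture, the right side of (B.1) is at most $h:=d^{-0.59}$. Up to time $T'$, it is always at most $d^{-0.4}$. In the following three estimates, $e$ denotes the current increment of $V_j$.

*Before capture.* Suppose $\Xi^{(0)}_{r,j}\ge2h$. The sequence $x=\Xi^{(0)}_{r,j}-h+P_{r,j}$ satisfies $0<x\le\Xi_{r,j}$ before capture, so $x^+\ge x+ex^2$. Lemma E.1(b) gives
$$V_j(t)\le\frac1{\Xi^{(0)}_{r,j}-h}+1\qquad\text{for }t\le\min\{t_r,T'\}. \tag{B.2}$$

*After capture.* If $j$ captures $r$, apply the same argument from time $t_r$ to $x=P_{r,j}-d^{-0.1}/2$. It gives
$$V_j(t)-V_j(t_r)\le2d^{0.1}+1\qquad\text{for }t_r\le t\le T'. \tag{B.3}$$

*The cost of capture.* Suppose $j$ captures $r$. Put $z=\Xi^{(0)}_{r,j}+P_{r,j}$ and $x=\max\{z,0\}+h$. Before capture, $z^+\le z+e(|z|+h)^2$.

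If $z\ge0$, this gives $x^+\le x+ex^2$. If $z<0$, the upper bound on $z^+$ is increasing in $z\in[-1,0]$ and hence at most $eh^2$, so again $x^+\le x+ex^2$. At capture, $x\ge d^{-0.1}/2$. Lemma E.1(a) gives
$$V_j(t_r)\ge\frac1{(\Xi^{(0)}_{r,j})_++h}-2d^{0.1}. \tag{B.4}$$

Now suppose that some $V_j$ exceeds $2/(\sigma_0\|\boldsymbol\xi_j\|)$, and let $t\le T'$ be the first such time. At this time all $V_j(t)$ are $O(d^{0.53})$.

If a sample $j$ has captured $r$ by time $t$, then (B.4) forces $\Xi^{(0)}_{r,j}=\Omega(d^{-0.53})$ and $V_j(t)=\widetilde\Omega(d^{0.53})$. Thus (B.2) applies. Combining (B.2)–(B.4) and taking reciprocals yields
$$\big|\Xi^{(0)}_{r,j}-1/V_j(t)\big|\le h+\widetilde O(d^{-0.96})\le2h .$$
For fixed $j$, the initial correlations differ by $\Omega(d^{-0.54})$, which exceeds $4h$. So each sample has captured at most one neuron, and at most $M$ neurons are captured in total.

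By Lemma A.1(3), every $j$ therefore has an uncaptured neuron with $\Xi^{(0)}_{r,j}\ge\sigma_0\|\boldsymbol\xi_j\|$. Then (B.2) gives $V_j(t)\le(1+o(1))/(\sigma_0\|\boldsymbol\xi_j\|)$ for every $j$, a contradiction. □

### B.3. Proof of Lemma 5.2

In B.3 and B.4, feature indices range over $[K_0]$ unless stated otherwise. Let $\gamma_k=\max_r\Gamma_{r,k}$ and $\zeta_k=\max_r(-\Gamma_{r,k})$.

Since $|e_k|\le3\alpha^3\eta_t$, the map in (A.1) preserves signs and order on $[-2Q^4,2Q^4]$. Hence $\gamma_k^+=\gamma_k+e_k\gamma_k^2$ and $\zeta_k^+=\zeta_k-e_k\zeta_k^2$. Let $E_k$ be the sum of $e_k$ over the preceding steps. By Lemma E.1(a),
$$1/\gamma_k\ge1/\bar\sigma-E_k,\qquad 1/\zeta_k\ge1/\bar\sigma+E_k .$$
Each confounding column of $A$ sums to $\delta$. Lemma 5.1 therefore gives
$$0\le\sum_kE_k\le\widetilde O(d^{0.55-\kappa})\le\frac1{2\bar\sigma}.$$
So some $E_k$ is at most $1/(2\bar\sigma)$, and some $E_k$ is nonnegative. Considering also the sign of each $E_k$, we obtain
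$$\min_k\gamma_k\le2\bar\sigma,\qquad \min_k\zeta_k\le\bar\sigma,\qquad \min\{\gamma_k,\zeta_k\}\le\bar\sigma\ \text{ for every }k. \tag{B.5}$$
The first inequality is the claim. □

### B.4. Proof of Induction hypothesis B.1

Put $L=\log^2d$. Call a quantity at step $t$ *negligible* if it is $\widetilde O(\eta_te^{-L})$. Negligible quantities sum to $o(1)$ over the run.

Let $\hat c_k=\sum_{j:k(j)=k}c_j$, so that $e=A\hat c$. By (B.1), $\Xi_{r,j}\ge-2d^{-0.4}$, and hence $f_j\ge\mu_{k(j)}-1$. Consequently, $\hat c_k$ is negligible whenever $\mu_k\ge L$.

*Positive weights.* One step changes $S_k$ by $e_k$ times a number in $[0,64Q^{17}]$. This change has magnitude at most $1/2$. Suppose $S^*:=\max_kS_k\ge Q^3/2$. By (B.5), some $S_l$ is at most $1$. For every $k$ with $S_k\ge S^*-1$, equation (2) gives
$$\mu_k\ge b(S_k-1)-bK_0\ge L .$$
Since $e_k\le\alpha^3\hat c_k$, these $S_k$ increase at most negligibly. The other $S_k$ remain below $S^*$. It follows that $S^*\le Q^3$ throughout. The last inequality in (B.5) then gives $\gamma_k\le2Q$ for every $k$.

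*Negative weights.* Define the concave function $\phi(x)=x$ for $0\le x\le1$ and $\phi(x)=2-1/x$ for $x\ge1$. Set
$$\Psi=\frac12\sum_{r,k}\Gamma_{r,k}^2+\Lambda\sum_k\phi(\zeta_k),\qquad \Lambda=\frac{2(L+1)}b=O(Q^2),\qquad \chi_k=\min\{\zeta_k^2,1\}.$$
Concavity gives $\phi(\zeta_k^+)\le\phi(\zeta_k)-e_k\chi_k$. Also
$$\frac12\sum_{r,k}e_k^2\Gamma_{r,k}^4\le8\alpha^6Q^{17}\sum_k\hat c_k^2\le\sum_k\hat c_k .$$
Using the symmetry of $A$, we obtain
$$\Psi^+-\Psi\le\sum_k\hat c_k\big[\mu_k+1-\Lambda(A\chi)_k\big]. \tag{B.6}$$

Suppose first that $\max_k\zeta_k\ge Q^2$. By (B.5), some $S_l$ is at most $-Q^6+1$. Any $k$ with $\zeta_k<1$ then satisfies
$$\mu_k=\alpha^3S_k-b\sum_lS_l\ge-\alpha^3m-\alpha^3Q^3+b(Q^6-1)\ge L .$$
Thus every $k$ with $\mu_k<L$ has $\chi_k=1$. Some $\chi_l$ is at most $1/2$ by (B.5), so such a $k$ has $(A\chi)_k\ge b/2$. Its term in (B.6) is nonpositive. All other terms are negligible.

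If instead $\max_k\zeta_k<Q^2$, then
$$\Psi^+\le\tfrac12Q^2(Q^2+1)^2+2\Lambda K_0\le Q^6 .$$
The two cases give $\Psi\le Q^6+1$ throughout, and therefore $|\Gamma_{r,k}|\le Q^4$.

*Noise.* Confounding margins satisfy $\mu_k\ge-O(Q^{13})$. Normal margins satisfy $\mu_k\ge-1$, because their feature weights never decrease. Once $P_{r,j}\ge Q^5$, we have $f_j\ge(Q^5-1)^3-O(Q^{13})\ge L$. All later increments of $P_{r,j}$ are then negligible. Hence $P_{r,j}\le Q^5+2\le Q^6$, which closes the induction. □

### B.5. Proof of Theorem 1

Lemma 5.2 gives $\min_{k\le K_0}S_k\le m(2\bar\sigma)^3$. By (A.3), some confounding type has error at least
$$\frac12-\widetilde O(\delta^{1/3}/s)=\frac12-\widetilde O\big(d^{-(\kappa-0.03)/3}\big).\qquad\square$$

## C. Local SGD

### C.1. One local phase

Consider a client of type $k$. Let $\boldsymbol q_t$ be its vector of leading weights after $t$ local steps, and let $p_t=q_{t,k}$ be its *own weight*. Let $c_t$ be the total impulse of step $t$. Write
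$$a=A_{kk},\qquad g(\boldsymbol q)=\sum_lA_{kl}q_l^3,\qquad g_t=g(\boldsymbol q_t),\qquad U_t=\sum_{t'<t}c_{t'} .$$
At an iterate satisfying bounds 1–3 of Lemma 6.1, every local sample has $|f_j-g_t|\le\iota$. Since $|(\log\ell)'|\le1$, every minibatch gives
$$q_l^+=q_l+c_tA_{kl}q_l^2,\qquad c_t=3\eta\,\ell(g_t)(1+O(\iota)). \tag{C.1}$$
The own weight increases. The other leading weights do not increase, and all remain positive.

**Lemma C.1.** *Suppose $p_0\ge\sigma_0$ and bounds 1–3 hold before local time $t\le I$. Every preceding step satisfies*
$$g^+-g=(3+o(1))\,c\sum_lA_{kl}^2q_l^4 . \tag{C.2}$$
*Moreover,*
$$e^{g_t}\le e^{g_0}+\widetilde O(\tau),\qquad a(p_t^3-p_0^3)\le O(\log d)+(-g_0)_+, \tag{C.3}$$
$$\frac1{p_0}-\frac1{p_t}\le aU_t\le\min\Big\{\frac1{p_0}-\frac1{p_t}+O(\eta\log d),\ \frac{p_t-p_0}{p_0^2}\Big\}. \tag{C.4}$$
*If $t=I$, then $1+e^{g_I}\ge\tau/U_I$.*

*Proof.* Cubing (C.1) gives (C.2). Each increment of $g$ is at most $1$, and $c\le6\eta e^{-g}$. Therefore
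$$e^{g^+}-e^g\le2e^g(g^+-g)=O(\eta Q^4).$$
Summing proves the first part of (C.3). Every term of $g$ is nondecreasing, so
$$a(p_t^3-p_0^3)\le g_t-g_0\le\log\big(1+\widetilde O(\tau)e^{-g_0}\big),$$
which proves the second part.

Lemma E.1 and the inequality $p_t-p_0\ge aU_tp_0^2$ give (C.4). Finally, $g$ is increasing, so every impulse in a complete phase is at least $\eta\ell(g_I)$. □

### C.2. Proof of Lemma 6.1

We use induction over rounds and local steps. The three bounds hold initially and are preserved by averaging. Suppose they hold before the iterate under consideration.

*Leading weights.* In the first round, (C.4) gives $U_t=O(1/\sigma_0)$. At the end of a phase, Lemma C.1 gives $g_I=\Omega(\log d)$, because $\theta>0.52$. Since $ap_I^3\ge g_I$, we have $p_I\ge1$. Averaging gives $\gamma_k^{(1)}\ge1/K$.

The same argument applies in every later round and gives
$$U_t=O(K),\qquad\text{and, for a complete phase,}\qquad g_I\ge\tfrac12\log d,\quad p_I\ge1. \tag{C.5}$$
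Thus all shared leading weights remain at least $1/K$.

Let $G$ be the largest leading weight at the start of a round. Since $(K_0-1)b\le a$ for confounding clients, we have $(-g_0)_+\le a(G^3-p_0^3)$. For normal clients $g_0>0$. So (C.3) gives $p_t^3\le G^3+O(\log d)$. Over $Q^2$ rounds, every leading weight has cube at most $O(Q^2\log d)\le Q^3$.

*Secondary weights.* In the first round, consider a positive secondary weight $x$ of the client's own feature. Lemma E.1(a), (C.4) and the initial gap give
$$\frac1{x_t}\ge\frac1{x_0}-\frac1{p_0}-1\ge\frac{\sigma_0d^{-\nu}}{\bar\sigma^2}-1\ge\frac1{3\sigma_0d^\nu\log d}.$$
Negative weights of that feature shrink in magnitude.

Only confounding clients change features other than their own. For these clients,
$$bU_t\bar\sigma=O\big(\sqrt{\log d}/K_0\big)=o(1). \tag{C.6}$$
Lemma E.1(a), applied to absolute values, keeps the weights of those other features below $2\bar\sigma$.

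In all later rounds together, (C.5) and the induction hypothesis show that the largest secondary magnitude grows by a factor at most $\exp(\widetilde O(\sigma_0d^\nu))=1+o(1)$. This proves bound 2.

*Noise.* Let $X=\max_{r,j}|\Xi_{r,j}|$. By (A.2), a local step gives $X^+\le X(1+2s^2c_tX)$. The largest impulse of a phase, summed over rounds, is $O(1/\sigma_0+KQ^2)=O(1/\sigma_0)$.

Hence $X$ grows by a factor at most $\exp(\widetilde O(s^3))=1+o(1)$ from its initial bound $2\sigma_0s\sqrt{\log d}$. By (A.2), the total displacement of $\mathbf H\boldsymbol w_r$ is $\widetilde O(\sigma_0s^3)$. This proves bound 3. □

### C.3. Proof of Lemma 6.2

Write $\gamma_l=\gamma_l^{(0)}$. Match the clients of type $k$ with those of type $k'$. Consider a matched pair at the end of the first phase. Let $p,p'$ be their own weights. Let $q$ be leading weight $k'$ at the first client, and let $q'$ be leading weight $k$ at the second. The pair contributes $(p-p')+(q'-q)$ to $N\Delta_1$.

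*Step 1: reduction to a scalar map.* The map $\Phi(x)=x+3\eta a\,\ell(ax^3)x^2$ is increasing on $[0,Q]$. Define the orbits $x_t=\Phi^t(\gamma_k)$ and $x'_t=\Phi^t(\gamma_{k'})$. The proof of Lemma C.1 applies to them with $g=ax^3$. In particular, (C.3) keeps them below $Q$ for $t\le I$.

In the first round, the other leading weights of a client are at most $\bar\sigma$. Thus $c_t=3\eta\ell(ap_t^3)(1+O(\iota))$. Put $z_t=1/x_t-1/p_t$. Since $\ell$ is decreasing, the mean value theorem gives
$$c_t-3\eta\ell(ax_t^3)=-\lambda_tz_t+O(\iota c_t),\qquad 0\le\lambda_t=O(\eta Q^4).$$
Lemma E.2 now gives $|z_{t+1}|\le|z_t|+O(\iota c_t)$. Since $z_0=0$, and the same argument applies to the second client,
$$|p-x_I|+|p'-x_I'|=\widetilde O(\iota/\sigma_0)=\widetilde O(d^{-1}). \tag{C.7}$$

*Step 2: the delay between the orbits.* While $x'_t<1$, each impulse is at least $3\eta\ell(a)$. By (C.4), both orbits therefore reach $1$ within $T_0=O(1/(\eta\sigma_0))=o(I)$ steps.

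After $T_0$, the impulses of $x_t$ decrease and sum to $O(1)$ by Lemma E.1(b). They are thus $O(1/I)$ for $t\ge I/2$. By (C.3), they are also $\widetilde\Omega(\eta/\tau)=\widetilde\Omega(1/I)$. Hence
$$x_{t+1}-x_t=\widetilde\Theta(1/I)\qquad\text{for }I/2\le t<I .$$

Choose $T_1<T_0$ with $x'_{T_1}\le x_0<x'_{T_1+1}$. Lemma E.1(a) gives
$$3\eta a(T_1+1)\ge\frac1{\gamma_{k'}}-\frac1{\gamma_k}=\widetilde\Omega(d^{-\nu}/\sigma_0).$$
Monotonicity of $\Phi$ gives $x_{I-T_1-1}\le x'_I\le x_{I-T_1}$. Therefore
$$\widetilde\Omega\Big(\frac{d^{-\nu}}{\tau\sigma_0}\Big)\le x_I-x'_I\le\widetilde O\Big(\frac1{\tau\sigma_0}\Big). \tag{C.8}$$

*Step 3: the remaining terms.* The reciprocal of a confounding leading weight other than the client's own increases by $bc_t(1+O(\bar\sigma))$ per step. By (C.4), (C.6) and $p,p'\ge1$,
$$\frac1q=\frac1{\gamma_{k'}}+\frac b{a\gamma_k}+O(1),\qquad \frac1{q'}=\frac1{\gamma_k}+\frac b{a\gamma_{k'}}+O(1).$$
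Their difference is $(1-b/a)(1/\gamma_{k'}-1/\gamma_k)+O(1)>0$. So $0\le q'-q\le\bar\sigma$.

A confounding client of any other type multiplies $\Delta_0$ by
$$\prod_t\big(1-bc_t(q_{t,k}+q_{t,k'})\big), \tag{C.9}$$
which is $1-o(1)$ by (C.6). A normal client leaves $\Delta_0$ unchanged.

Finally, $\sigma_0d^{-\nu}\le\Delta_0\le\bar\sigma$. Averaging and using (C.7)–(C.8), we find that $\Delta_1$ lies between $\widetilde\Omega(d^{-\nu})$ and $\widetilde O(1)$ times
$$\sigma_0+\frac1{\tau\sigma_0}=\widetilde\Theta(d^{-\kappa_\theta}).\qquad\square$$

### C.4. Proof of Lemma 6.3

We omit the round index and retain only the coordinates $l\le K_0$. Unmarked norms in this proof are $\ell_\infty$ norms. Let $G=\max_l\gamma_l$. Since $\gamma_l\ge1/K$ and $D$ is polynomially small, all $\gamma_l$ equal $(1+o(1))\bar\gamma$. Every confounding client starts with $|g_0|=\widetilde O(D+\delta)=o(1)$.

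*Step 1: comparison of two clients.* Match a client of type $k$ with one of type $k'$. Let $\boldsymbol q_t$ be the leading weights of the first. Let $\boldsymbol q'_t$ be those of the second, with coordinates $k$ and $k'$ exchanged.

Both obey (C.1) with the same function $g$ and the same vector $\boldsymbol a=(A_{kl})_l$. Call their impulses $c_t,c'_t$ and put $\bar c_t=c_t+c'_t$. By (C.5), $\sum_t\bar c_t=O(K)$. At each time define
$$z_l=\frac1{q'_l}-\frac1{q_l},\qquad h_l=q_lq'_l\big(q_l^2+q_lq'_l+q_l'^2\big),\qquad B_l=a_lh_l .$$
Then $g(\boldsymbol q)-g(\boldsymbol q')=\langle\boldsymbol B,\boldsymbol z\rangle$ and $\|\boldsymbol B\|_1=O(Q^4)$. Writing $\mathbf 1_l$ for a coordinate vector, we have
$$\boldsymbol z_0=\omega(\mathbf 1_k-\mathbf 1_{k'}),\qquad \omega=\frac{\Delta}{\gamma_k\gamma_{k'}} .$$

By the mean value theorem,
$$c_t-c'_t=-\pi_t\langle\boldsymbol B_t,\boldsymbol z_t\rangle+O(\iota\bar c_t),\qquad \pi_t=3\eta|\ell'(\tilde g_t)|\le2\bar c_t,$$
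where $\tilde g_t$ lies between $g(\boldsymbol q_t)$ and $g(\boldsymbol q'_t)$. Apply Lemma E.2 to each coordinate. Its denominator is $1+O(\eta Q)$, so
$$\boldsymbol z_{t+1}=J_t\boldsymbol z_t+O\big(\bar c_t(\eta Q^5\|\boldsymbol z_t\|+\iota)\big),\qquad J_t=\mathbf I-\pi_t\boldsymbol a\boldsymbol B_t^\top. \tag{C.10}$$

*Step 2: products of consecutive $J_t$ have norm at most $4$.* In each trajectory, the coordinates $l\ne k$ follow a common nonexpansive map and do not increase. They stay within $D$ of each other and exceed the own weight by at most $D$. Consequently, the numbers $h_l$ with $l\ne k$ agree up to $\widetilde O(D)$ and satisfy $h_l\le2h_k$. It follows that
$$\|\boldsymbol B\|_1\le3ah_k,\qquad \langle\boldsymbol B,\boldsymbol a\rangle\ge a^2h_k,\qquad \lambda_t:=\pi_t\langle\boldsymbol B_t,\boldsymbol a\rangle\in[0,1].$$

Applying consecutive matrices $J_t$ to a vector $\boldsymbol v$ produces vectors $\boldsymbol v+x\boldsymbol a$. The scalar $x$ starts at zero and obeys
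$$x^+=(1-\lambda_t)x-\lambda_t\frac{\langle\boldsymbol B_t,\boldsymbol v\rangle}{\langle\boldsymbol B_t,\boldsymbol a\rangle}.$$
This is a convex combination, so $|x|\le3\|\boldsymbol v\|/a$ throughout. Since $\|\boldsymbol a\|=a$, the claim follows.

*Step 3: solving (C.10).* Let $\boldsymbol n=\mathbf 1_k-\mathbf 1_{k'}-\boldsymbol a/a$. Then $n_k=0$, $\sum_{l\ne k}n_l=-\delta/a$ and $\|\boldsymbol n\|_1\le2$. The near equality of the $h_l$ gives $|\langle\boldsymbol B_t,\boldsymbol n\rangle|=\widetilde O(D+\delta)$. Define
$$\Pi_t=\prod_{t'<t}(1-\lambda_{t'}),\qquad \hat{\boldsymbol z}_t=\omega\big(\Pi_t\boldsymbol a/a+\boldsymbol n\big).$$
We have $\hat{\boldsymbol z}_0=\boldsymbol z_0$, $\|\hat{\boldsymbol z}_t\|\le2|\omega|$, and
$$\|\hat{\boldsymbol z}_{t+1}-J_t\hat{\boldsymbol z}_t\|\le\bar c_t\,\widetilde O(D+\delta)|\omega| .$$
Let $Y=\max_t\|\boldsymbol z_t-\hat{\boldsymbol z}_t\|$. Summing the errors with Step 2 gives
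$$Y\le O(K)\big[\eta Q^5(2|\omega|+Y)+\iota+\widetilde O(D+\delta)|\omega|\big].$$
Since $K\le Q$ and $\eta\le Q^{-18}$,
$$Y=O(Q^{-12})|\omega|+\widetilde O(\iota). \tag{C.11}$$

*Step 4: $\Pi_I$ is polynomially small.* By (C.11), $\|\boldsymbol z_t\|=\widetilde O(D+\iota)$. Hence $q'_l=(1+o(1))q_l$ and $\tilde g_t=g_t+o(1)\ge-o(1)$. Since $|\ell'|=\ell(1-\ell)$, we obtain
$$\pi_t\ge\big(\tfrac12-o(1)\big)c_t,\qquad \langle\boldsymbol B_t,\boldsymbol a\rangle=(3+o(1))\sum_la_l^2q_{t,l}^4 .$$
Comparison with (C.2) gives $\lambda_t\ge(g_{t+1}-g_t)/3$. By (C.5),
$$\Pi_I\le e^{-(g_I-g_0)/3}\le d^{-1/7}.$$

*Step 5: proof of (3).* By (C.4), every confounding client has $aU_IG\le2$. Each of its coordinates other than its own therefore decreases by a relative amount at most $bU_IG=O(1/K_0)=o(1)$.

Use $q_l-q'_l=q_lq'_lz_l$, together with $q_lq'_l\le Q^2$ and $|\omega|\le Q^2|\Delta|$. At time $I$, Steps 3 and 4 give
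$$q_k-q'_k=o(1)\Delta+\widetilde O(\iota),\qquad q_{k'}-q'_{k'}=-(1+o(1))\Delta+\widetilde O(\iota).$$
The matched pair contributes the first difference minus the second to $N\Delta_{R+1}$. This contribution is $(1+o(1))\Delta+\widetilde O(\iota)$, and there are $N/K$ such pairs.

Each normal client contributes $\Delta$. Each remaining confounding client contributes $\Delta$ times (C.9), a factor in $[1-2bU_IG,1]$. This proves the recursion in (3) with
$$0\le\psi\le2aG\max U_I,$$
where the maximum is over confounding clients. We already know that $aU_IG\le2$. Also, (C.3) and (C.4) give
$$aU_I\le\frac{p_I^3-p_0^3}{3p_0^4}=O(\bar\gamma^{-4}\log d).$$
These are the two required bounds on $\psi$.

*Step 6: proof of (4).* Fix a confounding client and put $p=p_I$. Let $C$ be the total decrease of its other leading weights. Then
$$C\le(K_0-1)bU_IG^2\le aU_IG^2 .$$
The second upper bound in (C.4) gives $C\le2(p-p_0)$. Consequently,
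$$\tfrac13\log d\le g_I-g_0\le3ap^2(p-p_0)+3bG^2C=O\big(p^2(p-p_0)\big).$$
The first upper bound in (C.4) now shows that the sum of the client's leading weights increases by
$$p-p_0-C\ge\frac{(p-p_0)^2}{p}-\widetilde O(D)-O(\eta Q^2\log d)\ge\Omega\Big(\frac{\log^2d}{p^5}\Big).$$
The errors are absorbed because they are $o(Q^{-5})$ and $p\le Q$.

By (C.3), $p=O(\bar\gamma+\log^{1/3}d)$. Confounding clients have total weight $K_0/K$, and normal clients do not change these coordinates. Averaging and dividing by $K_0$ proves (4). □

### C.5. Proof of Theorem 2

Choose $\nu=\min\{0.01,\epsilon/2,(1.56-\kappa)/5\}$, so that $\iota\le d^{-\kappa-\nu}$.

By Lemma 6.2 and induction using (3), we have $D_R\le D_1+\widetilde O(\iota)\le d^{-\kappa_\theta/2}$ for $1\le R\le Q^2$. Lemma 6.3 therefore applies throughout.

By (4), $\bar\gamma_R$ increases. While it is below $\log^{5/12}d$, it gains $\Omega(K^{-1}\log^{-1/12}d)$ per round. It thus exceeds $\log^{5/12}d$ after $O(K\sqrt{\log d})$ rounds, and from then on $\psi_R=O(\log^{-1/4}d)$. Since $K\to\infty$, iterating (3) gives
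$$\Delta_R=\Delta_1\exp\Big(-(1+o(1))\frac RK+O(\sqrt{\log d})\Big)+\widetilde O(\iota). \tag{C.12}$$

For the rounds in the theorem, Lemma 6.2 and (C.12) yield $D_R\le d^{-\kappa-\epsilon+o(1)}+\widetilde O(\iota)$. Lemma 6.1 gives $|S_k-\gamma_k^3|\le\iota$ and $1/K\le\gamma_k\le Q$. By (2), every confounding type has
$$\mu_k\ge\frac{\delta}{2K^3}-\widetilde O(D_R+\iota)\ge\frac{\delta}{3K^3}.$$
Normal types have the larger margin $\mu_k\ge\alpha^3/(4K^3)$.

Training noise changes a margin by at most $\iota$, so every training sample is classified correctly. The test error bound follows from (A.4). □

## D. Proof of Theorem 3

(a) Let $X$ be the maximum of $|\Gamma_{r,k}|$ over neurons, features and clients. A local step gives $X^+\le X+3\alpha^3\eta X^2$, and averaging does not increase $X$. For $\theta<0.52$, Lemma E.1(a) gives
$$\frac1X\ge\frac1{\bar\sigma}-3\alpha^3Q^2\tau\ge\frac1{2\bar\sigma}.$$
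The conclusion follows from (A.3), as in B.5.

(b) Choose $\nu$ as in C.5. For the stated rounds, Lemma 6.2 and (C.12) give
$$D_R\ge d^{-\kappa+\epsilon-\nu-o(1)}-\widetilde O(\iota)\ge d^{-\kappa+\epsilon/3}.$$
The largest and smallest confounding $S_k$ differ by at least $3D_R/K^2-2\iota$. By (2), the type with the smallest $S_k$ has
$$\mu_k\le-b\big(3D_R/K^2-2\iota\big)+\widetilde O(\delta)\le-\delta .$$
Its test error is at least $1-\exp(-d^{0.02})$ by (A.4).

(c) Lemma 6.1 does not require an upper bound on $\kappa$. With $\nu=0.01$, it gives $S_k=\widetilde O(1)$. By (A.3), some type has error at least $\frac12-\widetilde O(d^{0.53-\kappa/3})=\frac12-o(1)$. □

## E. Auxiliary Lemmas

The first lemma is a reciprocal form of the tensor power estimates used by Allen-Zhu & Li (2023) and Jelassi & Li (2022). It retains the exact leading constant.

**Lemma E.1.** *Let $x_0,\dots,x_T$ be positive.*

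*(a) If $x_{t+1}\le x_t+e_tx_t^2$ for real numbers $e_t$, then $1/x_T\ge1/x_0-\sum_{t<T}e_t$.*

*(b) If $x_{t+1}\ge x_t+e_tx_t^2$ and $0\le e_t\le\bar e$, then*
$$\sum_{t<T}e_t\le\frac1{x_0}-\frac1{x_T}+\bar e\log\frac{x_T}{x_0}.$$

*Proof.* For (a), positivity gives $e_tx_t>-1$. Apply $1/(1+z)\ge1-z$ with $z=e_tx_t$ and sum. For (b), the inequality $z/(1+z)\le\log(1+z)$ gives
$$\frac1{x_t}-\frac1{x_{t+1}}\ge e_t-e_t\frac{e_tx_t}{1+e_tx_t}\ge e_t-\bar e\log\frac{x_{t+1}}{x_t}.$$
Summing proves the claim. □

**Lemma E.2.** *Suppose positive numbers $x,x'$ are updated to positive numbers $x+cax^2$ and $x'+c'ax'^2$. Then $z=1/x'-1/x$ satisfies*
$$z^+=z+\frac{a(c-c')-cc'a^2xx'z}{(1+cax)(1+c'ax')}.$$

*Proof.* We have $1/x^+=1/x-ca/(1+cax)$, and likewise for $x'$. Subtract the two identities and use $x-x'=xx'z$. □
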